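# Bandit Control with a Fixed Cost: Four Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online control of a known linear system with strongly convex, smooth costs, full information permits polylogarithmic regret, while bandit feedback gives regret $\tilde\Theta(\sqrt T)$. In this comparison the adversary chooses both the disturbances and a new cost in every round. We ask what bandit feedback costs when the cost function is unknown but fixed, so that only the disturbances vary.

The answer depends on the dimension $n$ of the observation-control pair. The minimax regret is $\tilde\Theta(1+T^{1/2-2/n})$, which is polylogarithmic exactly when $n\le4$. More generally, if the costs have total squared deviation $V$ from one function with $s$ derivatives, it is $\tilde\Theta(1+\sqrt V+T^{1/2-s/n})$. An efficient second-order controller attains this rate without knowing $V$.

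Finally, we show that under Gaussian noise a fixed cost admits regret $\tilde O(1+T^{1/2-s/(n-1)})$. Stochastic and adversarial noise have the same rate for changing costs, but they are polynomially separated for fixed ones.

## 1 Introduction

Bandit nonstochastic control is a repeated game around a linear dynamical system. In round $t$ the controller sees an observation $y_t\in\mathbb R^{d_y}$, plays a control $u_t\in\mathbb R^{d_u}$, and is told only the number $c_t(z_t)$. Here $z_t=(y_t,u_t)\in\mathbb R^n$ and $n=d_y+d_u$. An adversary picks the costs and the disturbances. Performance is measured against a policy class $\mathcal M$ by
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(z_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(z_t^M).$$

Suggala, Sun, Netrapalli and Hazan (2024) obtained regret $\tilde O(\sqrt T)$ for strongly convex quadratic costs under adversarial disturbances. Sun and Lu (2024) extended this to strongly convex, smooth costs. Both results use the *affine memory* structure of control: the loss is an outer function, the cost, composed with an affine map determined by the disturbances.

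This structure gives the adversary two separate tools. The usual $\Omega(\sqrt T)$ lower bound (Shamir, 2013) uses only the first. It needs noisy function values, which the adversary produces by changing the cost. Yet the cost is normally fixed in classical control. The outer function is also fixed in the squared, logistic and logarithmic losses that motivate the $\kappa$-convex class of Suggala et al. This suggests a question:

*If the cost is unknown but never changes, can adversarial disturbances alone make bandit feedback expensive?*

For quadratic costs one expects not, since finitely many exact values identify the function. A general convex cost is never identified, and the disturbances can keep moving the system to points where it has not been measured.

### 1.1 Our contributions

> **Contribution 1.** For a fixed strongly convex, smooth cost, an efficient controller has regret $\tilde O(1+T^{1/2-2/n})$. With $s$ derivatives and unknown cost variation $V$, the bound is $\tilde O(1+\sqrt V+T^{1/2-s/n})$ (Theorem 3).

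For a fixed cost this improves polynomially on $\sqrt T$ in every dimension. Since $V=O(T)$ always holds, the same controller keeps the $\tilde O(\sqrt T)$ guarantee for arbitrary cost sequences.

> **Contribution 2.** Both terms are necessary for every pair $(d_y,d_u)$ (Theorem 4). In particular, for $n\ge5$, one fixed cost observed without noise forces polynomial regret.

Suggala et al. showed that adversarial noise has the same rate as stochastic noise when costs change. This equivalence fails for a fixed cost.

> **Contribution 3.** Under Gaussian noise, a fixed cost admits regret $\tilde O(1+T^{1/2-s/(n-1)})$ (Theorem 5). For $s=2$ and $n=5$ this is polylogarithmic, against $\Omega(T^{1/10})$ for adversarial noise.

| Paper | Feedback | Costs | Noise | Regret |
|---|---|---|---|---|
| Simchowitz (2020) | full | changing | adversarial | $\tilde O(1)$ |
| Cassel and Koren (2020) | bandit | changing | stochastic | $\tilde O(\sqrt T)$ |
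| Suggala et al. (2024) | bandit | changing, quadratic | adversarial | $\tilde O(\sqrt T)$ |
| Sun and Lu (2024) | bandit | changing | adversarial | $\tilde O(\sqrt T)$ |
| **Theorems 3, 4** | bandit | fixed | adversarial | $\tilde\Theta(1+T^{1/2-2/n})$ |
| **Theorems 3, 4** | bandit | variation $V$ | adversarial | $\tilde\Theta(1+\sqrt V+T^{1/2-2/n})$ |
| **Theorem 5** | bandit | fixed | Gaussian | $\tilde O(1+T^{1/2-2/(n-1)})$ |

*Table 1: Known systems with strongly convex, smooth costs. Lower bounds are worst-case over systems with the given $d_y,d_u$.*

### 1.2 Related works

**Online control.** Agarwal et al. (2019) reduced nonstochastic control to online learning with memory. Our comparator class is from Simchowitz, Singh and Hazan (2020), and the affine memory viewpoint is from Simchowitz (2020). Delayed updates appear in bandit control in Gradu, Hallman and Hazan (2020). Our controller keeps the delayed Newton update and the three-part regret decomposition of `BNS-AM` (Suggala et al., 2024). Plevrakis and Hazan (2020) treat a fixed convex cost with bandit feedback, unknown dynamics and stochastic noise, and obtain $\tilde O(\sqrt T)$ regret.

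**Bandits with predictions.** Rakhlin and Sridharan (2013) bound regret by the error of a loss predictor. For contextual bandits with finitely many actions, Wei, Luo and Agarwal (2020) show that total squared error $\mathcal E$ gives the rate $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$. Wang, Barik and Tan (2026) use gradient predictions in convex bandits. A learned surrogate is an established control variate for gradient estimation (Grathwohl et al., 2018). We use that device with a surrogate fitted to the bandit feedback.

**Nonparametric regression and integration.** Doron-Arad, Mehalel and Mossel (2026) bound the loss of realizable online regression by an entropy integral. Their bound already implies bounded total squared prediction error when $n<2s$. Lemma 2 is an efficient counterpart that tolerates changing targets, using multiscale piecewise polynomials as in Gaillard and Gerchinovitz (2015). Our rate is $T$ times Bakhvalov's (1959) rate for randomized integration, and random bumps are the classical lower-bound tool there. Hardness of prediction does not by itself imply hardness of control, since the controller can steer the evaluation points and only needs to learn a policy.

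### 1.3 Paper organization

Section 2 describes the model. Sections 3, 4 and 5 present the controller, the lower bound and the Gaussian case. Full proofs are in Appendices A–D.

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_P^2=v^\top Pv$. Projection onto $\mathcal M$ in $\|\cdot\|_P$ is $\Pi^P_{\mathcal M}$. The system, the dimensions, and $s,\alpha,\beta,R$ are treated as constants. The notation $\tilde O$ hides a polynomial in $\log T$, whose degree may depend on these constants.

## 2 Preliminaries

### 2.1 The control problem

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0.$$

**Assumption 1 (Known stabilized system).** The controller knows $A,B,C$ and a matrix $K$ such that $A+BKC$ has spectral radius below one.

**Assumption 2 (Oblivious adversary).** Costs and disturbances are chosen in advance, with $|w_t|,|e_t|\le1$.

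**Assumption 3 (Curvature).** Each $c_t$ lies in the class $\mathcal C$ of $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^n$ with $|c(0)|,|\nabla c(0)|\le\beta$.

**Definition (Cost variation).** For an integer $s\ge2$, let $\mathcal C^s$ consist of those $c\in\mathcal C$ whose partial derivatives of order $s-1$ are $\beta$-Lipschitz. Thus $\mathcal C^2=\mathcal C$. The variation of a cost sequence is
$$V=\inf_{c\in\mathcal C^s}\ \sum_{t=1}^T\ \sup_z\left(\frac{c_t(z)-c(z)}{1+|z|^2}\right)^2.$$

A fixed cost in $\mathcal C^s$ has $V=0$, and every sequence has $V=O(T)$.

**Definition (DRC policy class).** Let $y^K_t$ be the observation under the policy $u=Ky$. A disturbance response controller plays $u_t=Ky_t+\sum_{j<m}M^{[j]}y^K_{t-j}$. The class $\mathcal M$ is given by $\sum_j\|M^{[j]}\|\le R$, with $m=\mathrm{poly}(\log T)$.

### 2.2 Affine memory

Regard $M$ as a vector, and write $\sum_jM^{[j]}y^K_{t-j}=Y_tM$. With $v_t=u_t-Ky_t$, every trajectory satisfies
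$$z_t=b_t+\sum_{i\ge0}G^{[i]}v_{t-i},\qquad v_t=Jz_t,\tag{1}$$
where $b_t=(y_t^K,Ky_t^K)$, $J=(-K\ \ I)$, and
$$G^{[0]}=\begin{pmatrix}0\\I\end{pmatrix},\qquad G^{[i]}=\begin{pmatrix}I\\K\end{pmatrix}C(A+BKC)^{i-1}B\quad(i\ge1).$$
The controller can compute $y_t^K$, and hence $Y_t$, before choosing $u_t$. Neither depends on its actions. Signals with nonpositive time index are zero.

## 3 `SNC`: Surrogate Newton Controller

### 3.1 From value predictions to regret

Fix $H=O(\log T)$ with $\sum_{i\ge H}\|G^{[i]}\|\le1/T$, and put $\mu=\alpha/\|J\|^2$. A sequence of surrogates $\hat c_t:\mathbb R^n\to\mathbb R$ is *admissible* if $\hat c_t$ is determined by $(z_k,c_k(z_k))_{k\le t-H}$ and $\sup|\hat c_t|=\tilde O(1)$. Surrogates need not be convex or continuous.

The controller applies a one-point gradient estimator to the residual $c_t-\hat c_t$. It applies a two-point estimator to $\hat c_t$, which it can evaluate freely.

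> **Algorithm 1: `SNC`.** Start with $M_1=0$. For $t=1,\dots,T$:
>
> 1. Observe $y_t$ and set
> $$\rho_t=\Big(1+\sum_{k\le t-H}\min\{1,r_k^2\}\Big)^{1/2},\qquad \hat A_t=\rho_tI+\mu\sum_{k\le t}Y_k^\top Y_k,$$
> $$\ell_t=\mathrm{tr}(Y_t\hat A_t^{-1}Y_t^\top),\qquad\delta_t=\sqrt{\rho_t\ell_t}.$$
> 2. Draw $\omega_t\sim N(0,I)$ and play $u_t=Ky_t+Y_tM_t+\delta_t\omega_t$. Record $r_t=c_t(z_t)-\hat c_t(z_t)$.
> 3. Draw fresh $\omega'_{t,0},\dots,\omega'_{t,H-1}\sim N(0,I)$. Set
> $$N_t=\sum_{i<H}\delta_{t-i}G^{[i]}\omega_{t-i},\qquad N'_t=\sum_{i<H}\delta_{t-i}G^{[i]}\omega'_{t,i},\qquad \bar z_t=z_t-N_t,$$
> $$a_t=\tfrac12\big(\hat c_t(\bar z_t+N_t')-\hat c_t(\bar z_t-N_t')\big).$$
> 4. Form $g_t=\sum_{i<H}\delta_{t-i}^{-1}Y_{t-i}^\top(r_t\omega_{t-i}+a_t\omega'_{t,i})$, omitting terms with $Y_{t-i}=0$.
> 5. Update $M_{t+1}=\Pi_{\mathcal M}^{\hat A_t}[M_t-\hat A_t^{-1}g_{t-H+1}]$.

**Theorem 1 (`SNC` regret).** Under Assumptions 1–3, for any admissible surrogates,
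$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(1+\sqrt{\mathcal E}),\qquad\mathcal E=\mathbb E\sum_{t=1}^T\min\{1,r_t^2\}.$$

**Proof overview.** The scores $\ell_t$ sum to $\tilde O(1)$, so exploration costs $\tilde O(\rho_T)$. The estimator is unbiased whatever the surrogate, and its squared local norms sum to roughly $1+\sum_tr_t^2/\rho_t$. The choice of $\rho_t$ balances these quantities. See Appendix A.

### 3.2 Learning the surrogate

For $0\le j\le j_{\max}=\lceil\log_2T\rceil$, partition $\mathbb R^n$ into cubic *cells* of side $2^{-j}$, and put $\epsilon_j=\beta(n2^{-j})^s$. In a cell with center $z_0$, the features of $z$ are the monomials in $z-z_0$ of degree below $s$.

> **Algorithm 2: Multiscale predictor.** The input is a bound $B_0$ on the observed values. Each cell stores a list of examples, initially empty.
>
> *Prediction at $z$.* Let $p_j$ be the ridge regression prediction, with penalty $\epsilon_j^2$, from the examples stored in the level-$j$ cell of $z$. Let $q_0$ be $p_0$ clipped to $[-B_0,B_0]$. For $j\ge1$, let $q_j$ be $p_j$ clipped to $[q_{j-1}-4\epsilon_{j-1},\,q_{j-1}+4\epsilon_{j-1}]$. Return $q_{j_{\max}}$.
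>
> *Update with $(z,o)$.* Level $j$ makes a *mistake* if $|o-p_j|>4\epsilon_j$. Store the example at exactly those levels that make a mistake.

**Lemma 2 (Prediction error).** Let $c\in\mathcal C^s$. Run Algorithm 2 on any $N\le T$ examples $(z_i,o_i)$ with $|z_i|=\tilde O(1)$ and $|o_i|\le B_0$, obtaining predictions $\hat o_i$. Let $U=\sum_i(o_i-c(z_i))^2$, and let $n_j$ count the level-$j$ cells visited. For every $j_0\le j_{\max}$,
$$\sum_{i=1}^N\min\{1,(o_i-\hat o_i)^2\}\le\tilde O\Big(U+\sum_{j\le j_0}4^{-sj}n_j+4^{-sj_0}N\Big).$$

To respect the delay, run $H$ copies of Algorithm 2 and use copy $t\bmod H$ in round $t$.

**Theorem 3 (Upper bound).** Under Assumptions 1–3, `SNC` with these surrogates and a suitable $B_0=\tilde O(1)$ satisfies
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O\big(1+\sqrt V+T^{1/2-s/n}\big).$$

Both results are proved in Appendix B.

**Running time.** A round takes $\tilde O(1)$ arithmetic operations and one projection, since each prediction touches one cell per level.

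**Comparison with the quadratic case.** Quadratics in $\mathcal C$ belong to every $\mathcal C^s$. For the costs $y^\top Q_ty+u^\top R_tu$ of Suggala et al., take $s\ge\max\{2,n/2\}$. The regret is then $\tilde O(1+\sqrt V)$, with $V\le\sum_t(\|Q_t-\bar Q\|^2+\|R_t-\bar R\|^2)$, where $\bar Q,\bar R$ are the time averages.

## 4 Lower Bound for a Fixed Cost

**Theorem 4 (Lower bound).** Suppose $\alpha\le1$, $\beta\ge3$, $R\ge2$ and $m\ge d_u\lceil\log_2T\rceil$. For every $d_y,d_u\ge1$ there is a system, independent of $T$, on which the following hold for every randomized controller. All instances satisfy Assumptions 1–3.

(a) If $n>2s$, some fixed cost $c\in\mathcal C^s$ and some disturbance sequence give
$$\mathbb E[\mathrm{Regret}_T]\ge\Omega(T^{1/2-s/n})-O(1).$$

(b) If $1\le V_0\le T$, some instance with $V\le V_0$ gives $\mathbb E[\mathrm{Regret}_T]\ge\Omega(\sqrt{V_0})-O(1)$.

The controller in this theorem may use arbitrary, unbounded controls.

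**Proof idea.** We design disturbances under which the optimal trajectory for the cost $|z|^2$ spreads over all $n$ dimensions and never returns within distance $h\asymp T^{-1/n}$ of an earlier point. A de Bruijn sequence supplies the magnitudes, and random signs keep the disturbances unpredictable. Around each possible trajectory point we add a random bump of height $h^s$. The slopes of the bumps are slightly biased toward one of two nearby policies.

A controller that stays near this trajectory meets a fresh bump in every round, so the fixed function acts like noise. A controller that revisits bumps pays for it through strong convexity. In both cases, learning the bias costs more than it returns. Appendix C gives the proof.

## 5 Gaussian Noise Saves a Dimension

**Theorem 5 (Gaussian noise).** Let Assumption 1 hold, let all $w_t,e_t$ be independent standard Gaussians, and let the cost be a fixed unknown $c\in\mathcal C^s$. There is a controller with
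$$\mathbb E\sum_{t=1}^Tc(z_t)-\min_{M\in\mathcal M}\mathbb E\sum_{t=1}^Tc(z_t^M)\le\tilde O\big(1+T^{1/2-s/(n-1)}\big).$$

This applies in particular to the system of Theorem 4. The two noise models are therefore separated whenever $n>2s$.

**Proof idea.** Under a fixed policy, $z_t$ is Gaussian. If its covariance is well conditioned, the noise explores every direction for free. If it is nearly singular, the samples lie near a hyperplane, and the cost only has to be learned in dimension $n-1$. Appendix D covers both cases with one estimate.

## 6 Conclusions, discussions, and future work

The $\sqrt T$ rate of bandit control with strongly convex, smooth costs requires changing costs. Disturbances alone are harmless up to dimension four, and they recover a growing part of that rate in higher dimensions. Three questions remain open.

- **Exact Gaussian rate.** Theorem 5 proves a separation, but we have no matching lower bound.
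- **Weaker curvature.** Our upper bounds use both smoothness and strong convexity. The rates for a fixed cost without them are unknown to us.
- **Dimension dependence.** The constants for Algorithm 2 grow at least exponentially in $n$. Structured cost classes may admit better surrogates, to which Theorem 1 applies directly.

## Appendix A. Regret of `SNC`: Proof of Theorem 1

Let $\mathcal F_t$ be generated by all draws through round $t$. By induction, $M_t,\rho_t,\hat A_t,\delta_t,\hat c_t$ and $\bar z_t$ are $\mathcal F_{t-H}$-measurable. Define $\rho_t$ by the formula in Algorithm 1 for all $t\le T+H$. Then
$$\rho_{t+H}\le\sqrt{1+2H}\,\rho_{t-H},\qquad \mathbb E\rho_{T+H}\le1+\sqrt{\mathcal E}.\tag{2}$$
Since $\rho_t\ge1$, the usual log-determinant inequality gives
$$\sum_t\ell_t\le\mu^{-1}\log\det\Big(I+\mu\sum_tY_t^\top Y_t\Big)=\tilde O(1).\tag{3}$$

Let $W$ be one plus the largest norm of any Gaussian vector drawn. Since $\hat A_t\succeq\rho_tI$, we have $\delta_t\le\|Y_t\|_F=\tilde O(1)$. Hence $v_t$, $z_t$ and $\bar z_t\pm N_t'$ have norm $\tilde O(W)$. On a ball of that radius, cost gradients are $\tilde O(W)$ and residuals are $\tilde O(W^2)$.

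For each constant $k$, Gaussian tails give $W_0=O(\sqrt{\log T})$ with $\mathbb E[(TW)^{2k}\mathbf 1\{W>W_0\}]\le1$. Consequently,
$$\mathbb E[W^kX]\le\tilde O(1+\mathbb EX)\quad\text{whenever }0\le X\le\tilde O((TW)^k).\tag{4}$$

### A.1 Properties of the gradient estimator

Write $G_t=\sum_{i<H}G^{[i]}Y_{t-i}$ and $\gamma_t=\|g_t\|_{\hat A_t^{-1}}$.

**Lemma 6.** We have
$$\mathbb E[g_t\mid\mathcal F_{t-H}]=G_t^\top\mathbb E[\nabla c_t(z_t)\mid\mathcal F_{t-H}],\qquad \mathbb E\Big[W\sum_t\gamma_t^2\Big]\le\tilde O(1+\sqrt{\mathcal E}).$$

*Proof.* Condition on $\mathcal F_{t-H}$. By symmetry, $a_t\omega'_{t,i}$ has the same mean as $\hat c_t(z_t)\omega_{t-i}$. Thus $r_t\omega_{t-i}+a_t\omega'_{t,i}$ has the same mean as $c_t(\bar z_t+N_t)\omega_{t-i}$. By Gaussian integration by parts, this mean is $\delta_{t-i}G^{[i]\top}\mathbb E[\nabla c_t(z_t)\mid\mathcal F_{t-H}]$. The first claim follows.

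For $k\le t$ and any $\omega$,
$$\|\delta_k^{-1}Y_k^\top\omega\|_{\hat A_t^{-1}}\le\sqrt{\ell_k}\,|\omega|/\delta_k=|\omega|/\sqrt{\rho_k}.$$
So $\gamma_t\le HW(|r_t|+|a_t|)/\sqrt{\rho_{t-H}}$. Put $r_t^\pm=(c_t-\hat c_t)(\bar z_t\pm N_t')$. Then
$$|a_t|\le|r_t^+|+|r_t^-|+\tilde O(W)|N_t'|,\qquad|N_t'|^2\le\tilde O(W^2)\,\rho_t\sum_{i<H}\ell_{t-i}.$$
Let $S=\sum_tr_t^2/\rho_{t-H}$, and define $S^\pm$ likewise from $r_t^\pm$. By (2) and (3),
$$\sum_t\gamma_t^2\le\tilde O(W^6)(1+S+S^++S^-).$$
Given $\mathcal F_{t-H}$, each $r_t^\pm$ has the law of $r_t$, so $\mathbb ES^\pm=\mathbb ES$. Also $r_t^2\le\tilde O(W^4)\min\{1,r_t^2\}$, which gives
$$S\le\tilde O(W^4)\sum_t\frac{\rho_{t+H}^2-\rho_{t+H-1}^2}{\rho_{t+H}}\le\tilde O(W^4)\,\rho_{T+H}.$$
Applying (4) twice, and then (2), proves the second claim. ∎

### A.2 Regret decomposition

Let $M^*$ be the best policy, which is deterministic, and let $z_t^*$ be its trajectory. By (1),
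$$z_t-z_t^*=G_t(M_t-M^*)+N_t+P_t+\mathrm{tail}_t,\qquad P_t=\sum_{i<H}G^{[i]}Y_{t-i}(M_{t-i}-M_t),$$
where $|\mathrm{tail}_t|\le\tilde O(W)/T$. Moreover, $J(z_t-z_t^*)=Y_t(M_t-M^*)+\delta_t\omega_t$, so
$$\alpha\,\mathbb E|z_t-z_t^*|^2\ge\mu\,\mathbb E|Y_t(M_t-M^*)|^2.$$
Writing $\nabla_t=\nabla c_t(z_t)$, strong convexity yields
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(1)+\mathbb E\sum_t\langle\nabla_t,N_t\rangle+\mathbb E\sum_t\langle\nabla_t,P_t\rangle+\mathbb E\sum_t\Big(\langle G_t^\top\nabla_t,M_t-M^*\rangle-\frac\mu2|Y_t(M_t-M^*)|^2\Big).$$
We bound the three sums in order.

**Bounding perturbation loss.** Since $N_t$ is centered given $\mathcal F_{t-H}$,
$$\mathbb E\langle\nabla_t,N_t\rangle=\mathbb E\langle\nabla_t-\nabla c_t(\bar z_t),N_t\rangle\le\beta\,\mathbb E|N_t|^2.$$
The total is $O(\mathbb E\sum_t\rho_t\ell_t)\le\tilde O(\mathbb E\rho_T)$.

**Bounding movement cost.** Projection is nonexpansive and $\hat A_t$ is increasing. Hence, for $j\le k$,
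$$\|M_{k+1}-M_k\|_{\hat A_j}\le\|g_{k-H+1}\|_{\hat A_k^{-1}}\le\gamma_{k-H+1}.\tag{5}$$
It follows that $|Y_{t-i}(M_{t-i}-M_t)|\le\sqrt{\ell_{t-i}}\sum_{k=t-i}^{t-1}\gamma_{k-H+1}$. By $2\sqrt\ell\,\gamma\le\ell+\gamma^2$ and (3),
$$\sum_t\langle\nabla_t,P_t\rangle\le\tilde O(W)\Big(1+\sum_t\gamma_t^2\Big).$$

**Bounding underlying regret.** The update gives
$$2\langle g_{t-H+1},M_t-M^*\rangle\le\|M_t-M^*\|^2_{\hat A_t}-\|M_{t+1}-M^*\|^2_{\hat A_t}+\gamma_{t-H+1}^2.$$
Sum this over $t\le T$. By (5), $\langle g_t,M_t-M_{t+H-1}\rangle\le\gamma_t\sum_{k=t-H+1}^{t-1}\gamma_k$. Therefore
$$\sum_{t\le T-H+1}\langle g_t,M_t-M^*\rangle\le\frac{\rho_T}2\mathrm{diam}(\mathcal M)^2+\frac\mu2\sum_{t\le T}|Y_t(M_t-M^*)|^2+H\sum_t\gamma_t^2.$$
By Lemma 6, $g_t$ can be replaced by $G_t^\top\nabla_t$ on the left in expectation. The last $H-1$ rounds contribute $\tilde O(1)$ in expectation. The $\mu$ term cancels the one in the decomposition.

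**Assembling the bound.** Altogether,
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O\Big(1+\mathbb E\rho_T+\mathbb E\Big[W\sum_t\gamma_t^2\Big]\Big).$$
Lemma 6 and (2) finish the proof. ∎

## Appendix B. Analysis of the Predictor

### B.1 Proof of Lemma 2

We use two standard ridge regression identities (see Zhdanov and Kalnishkan, 2013). For examples $(\phi_k,o_k)$, let $p_k$ be the ridge prediction from the preceding examples with penalty $\lambda$. Put $\chi_k=\phi_k^\top(\lambda I+\sum_{i<k}\phi_i\phi_i^\top)^{-1}\phi_k$. Then
$$\sum_k\frac{(o_k-p_k)^2}{1+\chi_k}=\min_\theta\Big(\lambda|\theta|^2+\sum_k(o_k-\langle\theta,\phi_k\rangle)^2\Big),$$
$$\prod_k(1+\chi_k)=\det\Big(I+\lambda^{-1}\sum_k\phi_k\phi_k^\top\Big).$$

Fix a visited level-$j$ cell. Let $D$ be the number of features, and let $\theta$ hold the Taylor coefficients of $c$ at the center. The Taylor remainder on the cell is at most $\epsilon_j$. On the unit cube with the same center, the Taylor polynomial is within $\epsilon_0$ of $c$, and so is bounded by $\tilde O(1)$. Equivalence of norms on polynomials gives $|\theta|=\tilde O(1)$.

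Suppose the cell stores $N'$ examples, which contribute $U'$ to $U$. Since $|\phi_k|^2\le D$, the determinant identity shows that at most $D\log_2(1+T/\epsilon_j^2)$ of them have $\chi_k>1$. Each of the others contributes at least $8\epsilon_j^2$ to the first identity. Thus
$$8\epsilon_j^2\big(N'-D\log_2(1+T/\epsilon_j^2)\big)\le\epsilon_j^2|\theta|^2+2N'\epsilon_j^2+2U'.$$
Summing over cells, level $j$ makes $m_j\le\tilde O(n_j)+U/\epsilon_j^2$ mistakes.

Now suppose levels $0,\dots,j$ make no mistake on an example. Clipping to an interval that contains $o$ cannot increase the distance to $o$. By induction, $|o-q_j|\le4\epsilon_j$. Later levels move the prediction by at most $\sum_{i\ge j}4\epsilon_i\le6\epsilon_j$, so the final error is at most $10\epsilon_j$.

Classify the examples by their first mistaken level, if it is at most $j_0$. The clipped squared error is then at most
$$m_0+100\sum_{j=1}^{j_0}\epsilon_{j-1}^2m_j+100N\epsilon_{j_0}^2.$$
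Substituting the bound on $m_j$ proves the lemma. ∎

### B.2 Proof of Theorem 3

With probability at least $1-1/T$ we have $W=O(\sqrt{\log T})$. On this event, all $z_t$ lie in a ball of known radius $\tilde O(1)$ that does not depend on the surrogates. Let $B_0$ bound all members of $\mathcal C$ on this ball. The surrogates are admissible, since $|\hat c_t|\le B_0+6\epsilon_0$.

Choose $c\in\mathcal C^s$ attaining the infimum defining $V$ to within one. On the same event, each copy has $U=\tilde O(1+V)$ and $n_j=\tilde O(2^{jn})$. The complementary event contributes at most one to $\mathcal E$. Lemma 2 with $j_0=\lceil n^{-1}\log_2T\rceil$ gives
$$\mathcal E\le\tilde O(1+V+T^{1-2s/n}).$$
Now apply Theorem 1. ∎

## Appendix C. Lower Bound: Proof of Theorem 4

We prove (a) first, and may assume that $T$ is large.

### C.1 Construction of the system and disturbances

Put $L=d_u$ and $K=0$. Take the shift register $x^{(i)}_{t+1}=x_t^{(i+1)}+u_t^{(i)}$ for $1\le i\le L$, with $x^{(L+1)}=0$ and $w_t=0$. Let $Cx=(x^{(1)},0,\dots,0)$. The matrix $A$ is nilpotent, $y_t^K=e_t$, and
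$$y_t^{(1)}=e_t^{(1)}+\sum_{i=1}^Lu^{(i)}_{t-i}.$$

Let $q=\lceil T^{1/n}\rceil$ and $\mathcal A=\{(q+k)/(3nq):0\le k<q\}$. There is a sequence over $\mathcal A$, with period $q^{L+1}$, in which each word of length $L+1$ occurs once per period (de Bruijn, 1946). Let $|\xi_t|$ follow this sequence, and give the $\xi_t$ independent fair signs. Set $\xi_t=0$ for $t\le0$.

Let $l_t\in\mathcal A^{d_y-1}$ be constant during each period and different in different periods. This is possible because $T\le q^n$. Define
$$e_t=\big(\xi_t+\tfrac12\xi_{t-L},\ l_t\big),$$
which has norm at most one.

With $a=1/(2L+2)$, define the *reference controller* by $u_t^{\circ(i)}=-a\xi_{t-L+i}$. Its observation is $y_t^\circ=(\xi_t+a\xi_{t-L},\,l_t)$. We need three properties.

**Separation.** The point $z_t^\circ$ is a fixed invertible linear image of $(\xi_t,\dots,\xi_{t-L},l_t)\in\mathbb R^n$. At different times these vectors differ even after taking coordinatewise absolute values. For $t\le L$, the number of zeros identifies the time. Let $\mathcal P$ be the set of all possible $z_t^\circ$, over all $t\le T$ and all signs. Its points are $4h$-separated for some $h=\Theta(T^{-1/n})$ with $h\le1$. The reference trajectory never repeats a point.

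**Orthogonality.** For any controller, put $\tilde u_t=u_t-u_t^\circ$, $\Delta_t=z_t-z_t^\circ$ and $Q=\sum_t|\Delta_t|^2$. We may assume $\mathbb EQ<\infty$, since otherwise the expected cost below is infinite. Because $u_t^{\circ(i)}+y_{t+i}^{\circ(1)}=\xi_{t+i}$,
$$\sum_{t\le T}\langle z_t^\circ,\Delta_t\rangle=\sum_{t+i\le T}\tilde u_t^{(i)}\xi_{t+i}+\sum_{t\le T<t+i}\tilde u_t^{(i)}u_t^{\circ(i)}.\tag{6}$$
The cost feedback will reveal nothing about future signs, so the first sum has mean zero. The second has at most $L^2$ terms. Using $2\tilde uu^\circ\ge-\tilde u^2/4-4(u^\circ)^2$, we get
$$\mathbb E\sum_t\big(|z_t|^2-|z_t^\circ|^2\big)\ge\tfrac34\mathbb EQ-O(1).\tag{7}$$

**Nearby comparators.** For $|\lambda|\le1$, the controls $(1+\lambda)u_t^\circ$ produce the trajectory $z_t^\circ+\lambda d_t$, where $d_t=z_t^\circ-(e_t,0)$. We have $d_t=Dz_t^\circ$ for a fixed matrix $D$, and $a/(3n)\le|d_t|\le1$.

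Since $\xi_t=\sum_{k\ge0}(-\frac12)^ke^{(1)}_{t-kL}$, these controls form an infinite-memory DRC of norm at most $4La\le2$. Truncating it to length $m$ changes each $z_t$ by $O(1/T)$. Some member of $\mathcal M$ therefore matches its total cost to within $O(1)$.

### C.2 Construction of the cost

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. Let $\nu>0$ be a small constant, and set
$$\varepsilon^2=h^{2-s}T^{-1/2},\qquad\theta=\nu\,\mathrm e^{-1/2}h^{s-1}\varepsilon.$$
Since $n>2s$, we have $\varepsilon\le1/2$ for large $T$. Also $\theta\le h$.

Draw a fair sign $\sigma$. Given $\sigma$, draw independent variables $\zeta_p\sim N(0,1)$ and $\tau_p\in\{\pm1\}$ with $\mathbb E[\tau_p\mid\sigma]=\sigma\varepsilon$, for each $p\in\mathcal P$. All these variables are independent of the disturbances. Define $c(z)=|z|^2+f(z)$, where
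$$f(z)=\nu h^s\sum_{p\in\mathcal P}\varphi\Big(\frac{z-p}h\Big)\sin\Big(\zeta_p+\tau_p\frac{\langle Dp,z-p\rangle}h\Big).$$
The summands are supported in the disjoint open balls $B_p$ of radius $2h$ around the points $p$. Derivatives of $f$ of order $k\le s$ are $O(\nu h^{s-k})$. For small $\nu$, every realization of $c$ therefore lies in $\mathcal C^s$. For any real $x$,
$$\nu h^s\,\mathbb E[\sin(\zeta_p+\tau_px)-\sin\zeta_p\mid\sigma]=\sigma\theta h\sin x.\tag{8}$$

### C.3 The comparator improves on the reference

Take $\lambda=-\sigma\theta/4$. By (6), the expected cross term in the quadratic part is $O(1)$. By (8), and since $\sin x\ge x/2$ on $[0,1]$,
$$\mathbb E\sum_t\big(c(z_t^\circ+\lambda d_t)-c(z_t^\circ)\big)\le\Big(\frac{\theta^2}{16}-\frac{\theta^2}8\Big)\mathbb E\sum_t|d_t|^2+O(1)\le-\Omega(\theta^2T)+O(1).\tag{9}$$
Here $\theta^2T=\Theta(h^s\sqrt T)$.

### C.4 The learner does not improve on the reference

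Call round $t$ *clean* if $|\Delta_t|\le h$ and no earlier $z_k$ lay in $B_{z_t^\circ}$. Call it *dirty* otherwise. By separation, an earlier visit to this ball requires $|\Delta_k|>h$. Each such visit spoils at most one later round. Hence
$$\#\{\text{dirty rounds}\}\le2Q/h^2.\tag{10}$$
For $\nu\le1/16$, dirty rounds contribute at most $2\nu h^s\cdot2Q/h^2\le Q/4$ to $\sum_t|f(z_t)-f(z_t^\circ)|$.

In a clean round, put $x_t=\langle d_t,\Delta_t\rangle/h\in[-1,1]$. The ball of $z_t^\circ$ has not been visited. Its variables therefore retain their prior law given $\sigma$, the disturbances and the history. Let $X=\sum_{t\text{ clean}}h\sin x_t$, so that $X^2\le TQ$. From (7) and (8),
$$\mathbb E\sum_t\big(c(z_t)-c(z_t^\circ)\big)\ge\tfrac12\mathbb EQ+\theta\,\mathbb E[\sigma X]-O(1).\tag{11}$$

To bound $\mathbb E[\sigma X]$, define an enlarged transcript. It begins with the disturbances and the learner's random seed. A clean round appends $o_t=\zeta_p+\tau_px_t$, where $p=z_t^\circ$. A dirty round appends $(\zeta_p,\tau_p)$ if $z_t\in B_p$ for some $p$, and nothing otherwise. This transcript determines the actual feedback, as well as $X$ and $Q$. Let $\mathbb P_\pm$ be its law given $\sigma=\pm1$.

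**Lemma 7 (Information bound).** For an absolute constant $C_1$,
$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)\le C_1\varepsilon^2\,\mathbb E_\pm Q/h^2.$$

*Proof.* Apply the chain rule, bounding each conditional divergence by the $\chi^2$ divergence.

In a clean round, $o_t$ has density $m_0(o)(1+\sigma\varepsilon\tanh(x_to))$, where $m_0$ is the equal mixture of $N(\pm x_t,1)$. The divergence is at most
$$8\varepsilon^2\int m_0(o)\tanh^2(x_to)\,do\le8\varepsilon^2x_t^2(1+x_t^2)\le16\varepsilon^2|\Delta_t|^2/h^2.$$

A dirty round contributes zero unless it reveals a pair for the first time. In that case the ball has had either no earlier visit or one clean visit. The conditional law of $\tau_p$ is then proportional to $(1+\sigma\varepsilon\tau)\pi(\tau)$, where $\pi$ does not depend on $\sigma$. Given $\tau_p$ and the transcript, the law of $\zeta_p$ does not depend on $\sigma$ either. The likelihood ratio thus lies between $(\frac{1-\varepsilon}{1+\varepsilon})^2$ and its reciprocal, so the divergence is $O(\varepsilon^2)$. Summing and using (10) proves the lemma. ∎

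The squared Hellinger distance $\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$ is at most either KL divergence. It is therefore at most $C_1\varepsilon^2\mathbb EQ/h^2$. By Cauchy–Schwarz,
$$\theta\,|\mathbb E[\sigma X]|\le\theta\sqrt{\mathbb EX^2}\sqrt{C_1\varepsilon^2\mathbb EQ/h^2}\le\nu\sqrt{C_1}\,\varepsilon^2h^{s-2}\sqrt T\;\mathbb EQ=\nu\sqrt{C_1}\,\mathbb EQ.$$
For $\nu\le1/(2\sqrt{C_1})$, the right side of (11) is at least $-O(1)$.

Subtracting (9), the regret averaged over the instance is at least $\Omega(h^s\sqrt T)-O(1)$. Some deterministic cost and disturbance sequence attain this bound. Since $h=\Theta(T^{-1/n})$, part (a) follows.

### C.5 Changing costs

For (b), keep the system and disturbances. Use the parameters of Section C.2 with $s$ replaced by $2$ and $h=(V_0/T)^{1/4}$. Let $c_t$ be $|z|^2$ plus only the summand centered at $z_t^\circ$. Then $c_t\in\mathcal C$, and it reveals nothing about future signs. Comparing with $|z|^2$ gives $V\le T\nu^2h^4\le V_0$.

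Each pair $(\zeta_p,\tau_p)$ now affects a single round, so separation is unnecessary. Call round $t$ clean if $|\Delta_t|\le h$, and let a dirty round reveal its own pair. Equations (7)–(11) and Lemma 7 hold with the same proofs. The regret is at least $\Omega(h^2\sqrt T)-O(1)=\Omega(\sqrt{V_0})-O(1)$. ∎

## Appendix D. Gaussian Noise: Proof of Theorem 5

### D.1 The stationary objective

Let $(b,\mathbf G)$ have the stationary law of $(b_t,\sum_{i\ge0}G^{[i]}Y_{t-i})$. This is a known centered Gaussian law. Put $F(M)=\mathbb E\,c(b+\mathbf GM)$. By geometric stability, policy $M$ has expected total cost $TF(M)\pm\tilde O(1)$.

The function $F$ is $\beta_F$-smooth with $\beta_F=\tilde O(1)$. To see that it is strongly convex, condition on the sequence $w_t+BKe_t$. This fixes the states under $K$, and leaves the $e_t$ independent with a fixed positive definite covariance. Hence $\mathbb E|Y_tM|^2\ge\Omega(|M|^2)$. Since $J\mathbf G=Y_t$, the function $F$ is $\alpha_F$-strongly convex with $\alpha_F=\Omega(1)$. Put $\vartheta=\alpha_F/(\alpha_F+\beta_F)$.

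The controller works in phases $k=0,1,\dots$, starting from $M_0=0$, with
$$N_k=\lceil(1+\vartheta/2)^k\rceil,\qquad\delta_k^2=\max\big\{N_k^{-1},\ N_k^{-1/2-s/(n-1)}\big\}.$$
In phase $k$ it plays $v_t=Y_tM_k+\delta_k\omega_t$ for $N_kH'$ rounds, and records $(z_t,c(z_t))$ every $H'$ rounds. Here $H'=m+C_2\lceil\log T\rceil$ for a large integer $C_2$. It then sets $M_{k+1}=\Pi^I_{\mathcal M}[M_k-\hat g_k/\beta_F]$, with $\hat g_k$ defined below. There are $\tilde O(1)$ phases.

### D.2 Estimating the gradient

Fix a completed phase, condition on its start, and drop the index $k$. The stationary law of $z_t$ in this phase is a known Gaussian $N(0,\Sigma)$. Put $\tau^2=\lambda_{\min}(\Sigma)$. The fresh variables $e_t,\omega_t$ add $(e_t,\,M^{[0]}e_t+\delta\omega_t)$ to $(y_t,v_t)$. Thus $\Omega(\delta)\le\tau\le\tilde O(1)$.

Given all randomness up to time $t-H'$, a recorded $z_t$ is Gaussian. For large $C_2$, its mean and covariance are within $O(T^{-10})$ of $0$ and $\Sigma$, on average over the past. Since $\tau^2=\Omega(1/T)$, the recorded points can be coupled with independent $N(0,\Sigma)$ samples, failing with total probability $O(T^{-2})$. As $F=\tilde O(1)$ on $\mathcal M$, this failure adds at most $\tilde O(1)$ to the regret. We therefore treat the samples $z_1,\dots,z_N$ as independent.

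Let $z$ be the stationary point including exploration, jointly Gaussian with $\mathbf G$. Put $g=\mathbb E[\mathbf G^\top\nabla c(z)]$. Smoothness gives $|g-\nabla F(M)|\le\tilde O(\delta)$.

Write $x=\Sigma^{-1/2}z$. The $i$-th column of $\mathbf G$ has conditional mean $\Gamma_ix$ given $z$, for a known matrix with $\|\Gamma_i\|=\tilde O(1)$. Gaussian integration by parts gives
$$g=\mathbb E[c(z)\psi(z)],\qquad\psi_i(z)=x^\top\Sigma^{-1/2}\Gamma_ix-\mathrm{tr}(\Sigma^{-1/2}\Gamma_i).$$
In particular, $|\psi(z)|\le\tilde O(1+|x|^2)/\tau$.

Run a fresh copy of Algorithm 2 on the samples, with $B_0=\tilde O(1)$ chosen as in Section B.2. Let $\hat c_i$ be its surrogate before sample $i$, and set
$$\hat g=\frac1N\sum_{i=1}^N\Big((c-\hat c_i)(z_i)\,\psi(z_i)+\int\hat c_i\,\psi\;dN(0,\Sigma)\Big).$$
The integrals involve only known quantities. Each summand has conditional mean $g$. Truncating Gaussian tails as in (4) gives
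$$\mathbb E|\hat g-g|^2\le\frac{\tilde O(1+\mathcal E')}{N^2\tau^2},\tag{12}$$
where $\mathcal E'$ is the expected clipped squared prediction error in the phase.

With probability at least $1-1/T$, all samples lie in a ball of radius $\tilde O(1)$ and within $\tilde O(\tau)$ of a hyperplane. A volume count then gives $n_j=\tilde O(2^{j(n-1)}+\tau2^{jn})$. Apply Lemma 2 with $2^{-j_0}$ within a factor two of
$$h=\min\Big\{1,\ \max\big\{N^{-1/(n-1)},\,(\tau/N)^{1/n}\big\}\Big\}.$$
This yields $\mathcal E'\le\tilde O(1+Nh^{2s})$.

If the second entry of the maximum is larger, then $\tau^{n-1}>1/N$, and so $h\le\tau$. In all cases, therefore, $h^{2s}\le N^{-2s/(n-1)}+\tau^2$. It follows that $1+\mathcal E'\le\tilde O(N^2\delta^4+N\tau^2)$. By (12),
$$\mathbb E|\hat g-\nabla F(M)|^2\le\tilde O\big(\delta^2+\delta^4/\tau^2+1/N\big)=\tilde O(\delta^2).$$

### D.3 Assembling the bound

For every $M\in\mathcal M$, smoothness, convexity and the optimality condition of the projected step give
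$$F(M_{k+1})\le F(M)+\frac{\beta_F}2|M-M_k|^2+\frac1{2\beta_F}|\hat g_k-\nabla F(M_k)|^2.$$
Let $M^*$ minimize $F$ over $\mathcal M$, and take $M=(1-\vartheta)M_k+\vartheta M^*$. With $\mathrm{gap}_k=\mathbb EF(M_k)-F(M^*)$, strong convexity gives
$$\mathrm{gap}_{k+1}\le(1-\vartheta)\,\mathrm{gap}_k+\tilde O(\delta_k^2).$$
Since $N_k\delta_k^2$ is nondecreasing, $\delta_i^2\le2(1+\vartheta/2)^{k-i}\delta_k^2$ for $i\le k$. Also $(1-\vartheta)(1+\vartheta/2)\le1-\vartheta/2$. Unrolling the recursion gives $\mathrm{gap}_k=\tilde O(\delta_k^2)$.

Exploration adds $O(\delta_k^2)$ to the stationary cost, and the transient of each phase adds $\tilde O(1)$. The regret is therefore at most
$$\tilde O\Big(\sum_k(1+N_k\delta_k^2)\Big)=\tilde O\big(1+T^{1/2-s/(n-1)}\big).\qquad∎$$
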